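# Enumerating Irreducible Infeasible Subsystems and Their Node Covers in Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infeasible network flow system can have exponentially many irreducible infeasible subsystems (IISs). We ask how long it takes to list them, measured in $N$, the number of nodes plus the number of listed objects. For connected networks with balanced supplies, we give an algorithm with running time $N^{O(\log N)}$. Under the exponential time hypothesis, its exponent is optimal up to a constant factor. The algorithm relies on IISs that are redundant for covering by arc bounds: if only IISs with connected complement are wanted, or if the supplies may be unbalanced, it is strongly coNP-complete to decide whether a list is complete. We also show that the minimal IIS node covers of every network can be listed in incremental quasi-polynomial time, however large the supplies and bounds are.

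## 1 Introduction

An *irreducible infeasible subsystem* (IIS) is an inclusion-minimal contradictory set of constraints. Every repair of an infeasible linear program must touch each IIS, so the IISs form the rows of a covering problem. Joormann and Pfetsch [9] studied this problem for flow systems

$$x(\delta^+(v))-x(\delta^-(v))=b(v)\quad\forall v\in V,\qquad \ell\le x\le u, \tag{1}$$

where $G=(V,A)$ is a simple directed graph with $n\ge2$ nodes and $\ell\le u$. Here $\delta^+(S)$ and $\delta^-(S)$ are the arcs leaving and entering $S$, and $\bar S:=V\setminus S$. The network is *balanced* if $b(V)=0$. Adjacency, connectivity and components of node sets refer to the underlying undirected graph.

The IISs of (1) correspond to certain connected node sets $S$. In a connected balanced network, those with disconnected $\bar S$ are redundant for covering by arc bounds [9, Lemma 18]. We call the others *bond IISs*. Minimal covers can be exponentially numerous [9, Lemmas 11 and 23], and so can IISs. These worst cases say nothing about networks in which the lists are short. We therefore ask: *can the rows and the minimal solutions of the covering problem be listed efficiently in terms of their number?*

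For the rows, one might expect that discarding redundant IISs helps. The opposite is true. In Sect. 2, we show that bond IISs cannot be listed in output-polynomial time unless P = NP. The same holds for all IISs of unbalanced networks. For all IISs of connected balanced networks, we obtain a lower bound of $N^{\Omega(\log N)}$ under the exponential time hypothesis (ETH), and Sect. 3 gives a matching algorithm. In Sect. 4, we list the minimal covers consisting of flow conservation constraints in incremental quasi-polynomial time, for arbitrary networks.

### 1.1 Literature Overview

Gleeson and Ryan [5] identified the IISs of a linear system with the vertex supports of a polyhedron. Parker and Ryan [11] used this to generate rows of the covering problem as needed. Listing all rows is hard in general: Khachiyan et al. [10] proved this for negative cycles, which are the IISs of systems with a *transposed* incidence matrix. Their result does not apply to (1), and Theorem 10 shows that connected balanced flow systems behave differently.

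Joormann, Orlin and Pfetsch [8] characterized the IISs of (1) as violated cuts with a connected side. Violation and connectivity are manageable separately. Cuts can be listed in order of capacity with polynomial delay (Vazirani and Yannakakis [13]), and all bonds of a graph can be listed in linear time per bond (Tsukiyama et al. [12]). Either list can be exponentially longer than the list of IISs. Bond IISs correspond to the violated inequalities that are nonredundant in the sense of Wallace and Wets [14].

For integral data, node covers are the solutions of a polymatroid inequality. Boros et al. [2] showed that such an inequality with right-hand side $t$ and $\beta$ minimal solutions has at most $(n\beta)^{O(\log t)}$ maximal non-solutions. Together with joint generation [1, 6] and the algorithm of Fredman and Khachiyan [4], this gives quasi-polynomial enumeration when the data are quasi-polynomially bounded. For binary encoded data, $\log t$ can exceed $n$, and the bound becomes trivial. Theorem 13 removes the dependence on the data.

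### 1.2 Preparational Observations

The violations of the Gale–Hoffman inequalities in *supply form* and *demand form* are

$$f^+(S):=b(S)-u(\delta^+(S))+\ell(\delta^-(S)),\qquad f^-(S):=-b(S)-u(\delta^-(S))+\ell(\delta^+(S)).$$

We call $S$ a *GH-set* if one of them is positive. At most one can be, since their sum is nonpositive. Moreover,

$$f^-(S)=f^+(\bar S)-b(V). \tag{2}$$

**Theorem 1** ([8]; see [9, Theorem 2]). *Whether or not the network is balanced, the IISs of (1) correspond bijectively to the connected GH-sets. The IIS of $S$ consists of the equations for $S$ and the bounds occurring in its violated inequality.*

We identify IISs with their node sets. For disjoint $X,Y\subseteq V$, let $w(X,Y)\ge0$ be the sum of $u_a-\ell_a$ over all arcs between $X$ and $Y$, in either direction.

**Lemma 2.** *Let $f\in\{f^+,f^-\}$. For all $X,Y\subseteq V$,*

$$f(X\cup Y)+f(X\cap Y)=f(X)+f(Y)+w(X\setminus Y,\,Y\setminus X). \tag{3}$$

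*In particular, $f$ is supermodular, and $f(X)$ is the sum of the values of the components of $X$. For $I\subseteq X$, the unique inclusion-minimal maximizer of $f$ on $\{T\mid I\subseteq T\subseteq X\}$ can be found by one max-flow computation.*

*Proof.* An arc between $X\setminus Y$ and $Y\setminus X$ contributes $\ell_a-u_a$ to $f(X)+f(Y)$ and nothing to the left side. Every other arc, and every node, contributes equally to both sides. Finally, $f$ is a modular function minus a directed cut function with capacities $u-\ell$, so maximizing it is a minimum cut problem. ∎

An *incremental* algorithm receives a partial list and returns a new member or reports that there is none. For such algorithms, $N$ is $n$ plus the length of the partial list. Running times count arithmetic operations, and the bit complexity is larger by a polynomial in the encoding length. Logarithms are binary.

## 2 Complexity of Enumerating IISs in Flow Networks

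All our lower bounds use one construction. Let $H$ be an undirected graph whose node set $U$ is partitioned into nonempty sets $U_1,\dots,U_k$, with $k\ge2$. A *transversal clique* is a clique with exactly one node in each $U_j$. Deciding whether one exists is NP-complete. Put

$$c:=2|U|,\qquad p_1:=c-k+2,\qquad p_j:=c-k+1\ \ (j\ge2),\qquad p:=\textstyle\sum_j p_j .$$

The *base network* has the nodes $U$, $a_1,\dots,a_k$ and $s$, and all lower bounds are zero. The supplies are $b(v):=\deg_H(v)-c<0$ for $v\in U$ and $b(a_j):=p_j$. The value $b(s)$ will be chosen later and is at most $D:=-b(U)$. There are three kinds of arcs:

- two opposite arcs of capacity $1$ for each edge of $H$;
- an arc $(a_j,v)$ of capacity $0$ for each $v\in U_j$;
- an arc $(s,v)$ of capacity $D+p$ for each $v\in U$.

All data are integers of absolute value $O(n^2)$. No set has supply above $D+p$, so a supply-form GH-set containing $s$ must contain $U$.

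**Lemma 3.** *The supply-form IISs not containing $s$ are the sets $\{a_j\}$ and the sets $Y\cup\{a_1,\dots,a_k\}$ for transversal cliques $Y$. The latter have violation $1$.*

*Proof.* Let $S=Y\cup\{a_j\mid j\in J\}$ with $Y\subseteq U$, and let $e(Y)$ count the edges of $H$ inside $Y$. The degree sum of $Y$ minus the number of edges leaving $Y$ is $2e(Y)$. Hence

$$f^+(S)=\sum_{j\in J}p_j+2e(Y)-c|Y|. \tag{4}$$

Adding a node to $Y$ lowers this value by at least $2$.

Suppose $S$ is connected and $f^+(S)>0$. Then $i:=|J|\ge1$. If $Y=\emptyset$, then $S=\{a_j\}$ for some $j$. Otherwise $Y$ meets $U_j$ for each $j\in J$. Choose one such node for each $j\in J$, and call the resulting set $Y_0$. With $Y_0$ in place of $Y$, the value (4) is at most

$$i(c-k+1)+1+i(i-1)-ci=1-i(k-i).$$

Thus $i=k$. The value for $Y_0$ is then $1$ minus twice the number of nonadjacent pairs in $Y_0$. So $Y_0$ is a clique, and $Y=Y_0$. Conversely, all sets in the statement are connected and violated. ∎

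We use ETH through its consequence that, for some $\eta>0$, 3-colorability of graphs with $r$ nodes cannot be decided in time $O(2^{\eta r})$ [7].

**Theorem 4.** *Under ETH, there is $\varepsilon>0$ such that no algorithm lists all IISs of connected balanced networks in time $O(N^{\varepsilon\log N})$, where $N$ is $n$ plus the number of IISs. This holds even for $\ell=0$ and integral data of absolute value $O(n^2)$.*

*Proof.* Set $b(s):=D$. For each $j$, add a node $t_j$ with $b(t_j):=-p_j$ and an arc $(a_j,t_j)$ with both bounds zero. The network is connected and balanced. We determine its IISs.

*Supply form, containing $s$.* Such an IIS contains $U$, and its intersection with $\{a_j,t_j\}$ is $\emptyset$, $\{a_j\}$ or $\{a_j,t_j\}$. A set of this shape is violated exactly if the second case occurs for some $j$. This gives $3^k-2^k$ IISs.

*Supply form, not containing $s$.* Deleting the nodes $t_j$ from such an IIS leaves one of the sets in Lemma 3. Adding an adjacent $t_j$ to any of those sets destroys its violation. So these IISs are exactly the sets in Lemma 3.

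*Demand form.* Let $T$ be such an IIS. By (2), $f^+(\bar T)>0$. If $s\notin T$, then $U\subseteq\bar T$, and the only possibilities are the $k$ sets $\{t_j\}$. If $s\in T$, connectivity implies that $\bar T$ contains $t_j$ whenever it contains $a_j$. Then $f^+(\bar T)\le 2e(Y)-c|Y|\le0$ for $Y=\bar T\cap U$, a contradiction.

The number of IISs is therefore $3^k-2^k+2k$ plus the number of transversal cliques.

We now apply the standard grouping reduction (see [3, Chapter 14]). Split the $r$ nodes of a 3-coloring instance into $k=\lceil\sqrt r\rceil$ groups of size at most $k$. Let $U_j$ consist of the proper 3-colorings of group $j$, rejecting if there are none. Join colorings of different groups if they are compatible. Transversal cliques correspond to proper 3-colorings, and $|U|\le k3^k$.

For a non-colorable graph, $N$ equals $N_0:=n+3^k-2^k+2k=2^{O(\sqrt r)}$. Run the supposed algorithm for the time it is allowed when $N=N_0$. The graph is non-colorable exactly if the run halts with $3^k-2^k+2k$ sets. This takes time $2^{O(\varepsilon r+\sqrt r)}$, which contradicts ETH for small $\varepsilon$. ∎

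In this proof, the $3^k-2^k$ IISs containing $s$ keep $k$ logarithmic in $N$. Two changes of the problem remove this obstacle.

**Theorem 5.** *It is strongly coNP-complete to decide whether a given list contains*

a. *all bond IISs of a connected balanced network, or*

b. *all IISs of a connected, possibly unbalanced network.*

*Hence neither family can be listed in output-polynomial time unless* P = NP.

*Proof.* A missing set is a certificate of incompleteness. For hardness, add arcs $(s,a_j)$ with bounds $[0,D+p]$ to the base network. Now $f^+(S)\le0$ whenever $s\in S\ne V$, and Lemma 3 remains valid.

a. Set $b(s):=D-p$, so that $b(V)=0$. The supply-form IISs are exactly the sets in Lemma 3. Their complements are connected through $s$. By (2), the bond IISs are these sets and their complements. Thus the list of the sets $\{a_j\}$ and their complements is complete exactly if $H$ has no transversal clique.

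b. Set $b(s):=D$, so that $b(V)=p$. By (4), $f^+\le p$ on all sets. Hence (2) excludes demand-form IISs. The list $\{a_1\},\dots,\{a_k\},V$ is complete exactly if $H$ has no transversal clique.

An output-polynomial algorithm, run with a clock as in Theorem 4, would decide completeness in polynomial time. ∎

## 3 Characteristics of IISs

We now show that the obstacle in Theorem 4 is unavoidable. Every IIS can be assembled from smaller IISs and some single nodes. In a connected balanced network, an assembly from many pieces forces exponentially many further IISs.

Throughout this section, $f$ is one of $f^+,f^-$, and $\bar f$ is the other. A set $S$ is *positive* if $f(S)>0$.

### 3.1 Assembling an IIS

**Definition 6.** Let $\emptyset\ne I\subseteq V$. An *$I$-peak* is a connected positive set $S\supseteq I$ such that $f(T)<f(S)$ whenever $I\subseteq T\subsetneq S$. A *star of order $q$* is a set $W$ with $q$ components, all positive, such that some component of $\bar W$ is adjacent to each of them.

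The set $I$ need not be connected, and the empty set is a star of order $0$. Every peak is an IIS. Peaks can be searched from the top down, much as one traverses the closed sets of a closure operator.

**Lemma 7.** *For any $I\ne\emptyset$ and $r\ge1$, one can find $r$ distinct $I$-peaks, or all of them if there are fewer, with $O(rn)$ max-flow computations.*

*Proof.* For $X\supseteq I$, let $M$ be the minimal maximizer of $f$ between $I$ and $X$. If a positive component of $M$ contains $I$, denote it by $\pi(X)$. Otherwise $\pi(X)$ is undefined.

If a component $Q$ of $M$ contains $I$, then

$$f(T)<f(Q)\qquad\text{for } I\subseteq T\subsetneq Q. \tag{5}$$

Otherwise, replacing $Q$ by $T$ would give a smaller maximizer. So $\pi(X)$ is an $I$-peak whenever it is defined.

Conversely, let $S\subseteq X$ be an $I$-peak. Supermodularity gives

$$f(S\cap M)\ge f(S)+f(M)-f(S\cup M)\ge f(S),$$

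and thus $S\subseteq M$. Since $S$ is connected, it lies in one component of $M$, which is positive by (5). Hence $\pi(X)$ is defined and contains $S$.

Start with $\pi(V)$. For each newly found peak $Q$, compute $\pi(Q\setminus\{v\})$ for all $v\in Q\setminus I$. This takes at most $n$ max-flow computations per peak. If the search runs to its end, it finds every $I$-peak $S$. Indeed, let $Q$ be a smallest found peak containing $S$. A node $v\in Q\setminus S$ would yield a smaller one. ∎

**Lemma 8.** *Let $S$ be connected and positive. There is a set $W\subsetneq S$ with positive components $K_1,\dots,K_q$, $q\ge0$, such that*

a. *$S\setminus W$ is connected and adjacent to every $K_i$, and*

b. *$S$ is a $(W\cup R)$-peak for some nonempty $R$ with $|R|\le\max\{q,1\}$.*

*In particular, every union of components of $W$ is a star.*

*Proof.* Among the proper subsets of $S$ all of whose components are positive, choose an inclusion-maximal set $W$. The empty set qualifies, so $W$ exists. We first observe:

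$$\text{if } W\subseteq T\subsetneq S \text{ and } Q\not\subseteq W \text{ is a component of } T, \text{ then } f(Q)\le0. \tag{6}$$

Indeed, the components of $W\cup Q$ are $Q$ and some of the $K_i$. If $Q$ were positive, $W\cup Q$ would contradict the choice of $W$.

a. Each $K_i$ is adjacent to $S\setminus W$ because $S$ is connected. Suppose $S\setminus W$ has components $Z_1,\dots,Z_g$ with $g\ge2$. Let $J_j$ index the sets $K_i$ adjacent to $Z_j$. The component of $W\cup Z_j$ containing $Z_j$ is $Z_j\cup\bigcup_{i\in J_j}K_i$, and it is not positive by (6). Therefore

$$f(W\cup Z_j)-f(W)\le-\sum_{i\in J_j}f(K_i).$$

The sets $Z_j$ are pairwise nonadjacent, so by (3) these increments add up to $f(S)-f(W)$. Every $i$ belongs to some $J_j$, and $f(K_i)>0$. Hence $f(S)\le f(W)-\sum_i f(K_i)=0$, a contradiction.

b. Form $R$ by choosing a neighbor of each $K_i$ in $S\setminus W$. If $q=0$, choose any node of $S$. If $W\cup R\subseteq T\subsetneq S$, then no component of $T$ lies inside $W$. By (6), $f(T)\le0<f(S)$. ∎

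### 3.2 Connected Balanced Networks

Only the next lemma uses the assumptions on the network. The IISs it produces need not be bond IISs, which explains the contrast with Theorem 5a.

**Lemma 9.** *Let the network be connected and balanced. From a star of order $2h$, $h\ge1$, one can construct $2^h-1$ distinct IISs, each in polynomial time.*

*Proof.* Let $W$ be the star, with components $K_1,\dots,K_{2h}$. Let $Z$ be a component of $\bar W$ adjacent to all of them. Among the other components of $\bar W$, let $T_1,\dots,T_g$ be those with $\bar f(T_j)>0$. Every component of $\bar W$ is adjacent to $W$, since $G$ is connected. By (2) and balancedness, $f(X)=\bar f(\bar X)$ for all $X$.

First suppose $g\ge h$. For each nonempty $J\subseteq\{1,\dots,h\}$, the set $V\setminus\bigcup_{j\in J}T_j$ is connected, because $Z\cup W$ is connected and all remaining components of $\bar W$ attach to it. Its $f$-value is $\sum_{j\in J}\bar f(T_j)>0$. This gives $2^h-1$ IISs.

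Now suppose $g<h$. For each $T_j$, mark one adjacent $K_i$. After renumbering, $K_1,\dots,K_h$ are unmarked. For nonempty $J\subseteq\{1,\dots,h\}$, let $W_J:=\bigcup_{i\in J}K_i$, and let $Z_J$ be the component of $V\setminus W_J$ containing $Z$.

The set $Z_J$ contains every $K_i$ with $i\notin J$, and hence every $T_j$. Any other component of $V\setminus W_J$ is thus a component of $\bar W$ with nonpositive $\bar f$-value. It follows that

$$\bar f(Z_J)\ge\bar f(V\setminus W_J)=f(W_J)>0 .$$

So $Z_J$ is an IIS. These sets are distinct because $Z_J\cap W=W\setminus W_J$. ∎

---

**Algorithm 1** Next IIS

**Input:** A connected balanced network and a list $\mathcal L$ of its IISs.
**Output:** An IIS outside $\mathcal L$, or "complete".

1. $h\leftarrow\lceil\log(|\mathcal L|+2)\rceil$.
2. For both choices of $f$, form all stars of order at most $2h$ whose components belong to $\mathcal L$.
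3. If one of them has order $2h$, apply Lemma 9 and return an IIS outside $\mathcal L$.
4. For each of these stars $W$, with its $f$, and each $R\subseteq V$ with $1\le|R|\le2h$, generate up to $|\mathcal L|+1$ distinct $(W\cup R)$-peaks. If one is outside $\mathcal L$, return it.
5. Return "complete".

---

**Theorem 10.** *For connected balanced networks, Algorithm 1 is correct and runs in time $(n+|\mathcal L|)^{O(\log(|\mathcal L|+2))}$. Hence all IISs of such a network can be listed in time $N^{O(\log N)}$.*

*Proof.* Step 3 succeeds whenever it applies, since $2^h-1>|\mathcal L|$. Every returned set is an IIS.

Suppose $\mathcal L$ is incomplete, and let $S$ be inclusion-minimal among the missing IISs. Apply Lemma 8 with the form in which $S$ is violated. The components $K_1,\dots,K_q$ are IISs properly contained in $S$, so they belong to $\mathcal L$. If $q\ge2h$, then $2h$ of them form a star, and Step 3 applies. Otherwise, unless a set is returned earlier, Step 4 considers a set $W\cup R$ of which $S$ is a peak. It then generates either all peaks or more than $|\mathcal L|$ of them. In both cases it finds a new IIS.

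There are at most $2(|\mathcal L|+1)^{2h}$ candidate stars and $(n+1)^{2h}$ sets $R$. By Lemma 7, each pair takes time polynomial in $n+|\mathcal L|$. Repeated calls, starting with the empty list, produce all IISs. ∎

The same bound holds if each component of $G$ is balanced, because the components can be treated separately. Theorems 4 and 10 thus determine, under ETH, the time needed to write down the full covering problem for these networks: it is $N^{\Theta(\log N)}$.

## 4 IIS Node Covers

We turn from the rows to the solutions. An *IIS node cover* (INC) is a node set $C$ such that dropping the equations for $C$ makes (1) feasible. Equivalently, $C$ meets every IIS. By Lemma 2, it then meets every GH-set. The network is arbitrary in this section.

### 4.1 Relation between GH-Sets and Node Covers

Fix $f\in\{f^+,f^-\}$ and put

$$\gamma(X):=\max\{f(T)\mid T\subseteq X\}\ge0 .$$

This function is monotone and vanishes on sets disjoint from an INC. It is also supermodular, as one sees by applying (3) to maximizers.

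Let $\mathcal C$ be a family of $\beta\ge1$ INCs. A family $\mathcal S$ of positive sets is *separated by $\mathcal C$* if, for every ordered pair of distinct $S,S'\in\mathcal S$, there are $C\in\mathcal C$ and $v\notin S'$ with $C\cap S=\{v\}$. This property passes to subfamilies.

We will bound the size of separated families. The first step is a halving argument in the spirit of [2].

**Lemma 11.** *A separated family $\mathcal S$ with $|\mathcal S|\ge2$ has a subfamily $\mathcal S'$ with $|\mathcal S'|\ge|\mathcal S|/(2n\beta)$ and $\gamma(\bigcup\mathcal S')\le\gamma(\bigcup\mathcal S)/2$.*

*Proof.* There are at least $|\mathcal S|^2/2$ ordered pairs, so some $(C,v)$ serves at least $|\mathcal S|^2/(2n\beta)$ of them. Hence both

$$\mathcal S_1:=\{S\in\mathcal S\mid C\cap S=\{v\}\}\quad\text{and}\quad\mathcal S_2:=\{S\in\mathcal S\mid v\notin S\}$$

have the required size. The intersection of $\bigcup\mathcal S_1$ and $\bigcup\mathcal S_2$ is disjoint from $C$. Supermodularity yields $\gamma(\bigcup\mathcal S_1)+\gamma(\bigcup\mathcal S_2)\le\gamma(\bigcup\mathcal S)$. ∎

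Iterating this lemma alone gives a bound that depends on the data. To limit the number of iterations, we use the exact identity (3).

**Lemma 12.** *Let $B_1,\dots,B_r\subseteq V$ satisfy $f(B_i)\ge-\tau$ and $\gamma(B_i\cup B_j)=0$ for all $i,j$. Then $\gamma(B_1\cup\dots\cup B_r)\le r(r-1)\tau$.*

*Proof.* The case $r=1$ is immediate. For the induction step, put $X:=B_r$ and $Y:=B_1\cup\dots\cup B_{r-1}$. For $j<r$, identity (3) gives

$$w(X\setminus B_j,\,B_j\setminus X)-f(X\cap B_j)=f(X\cup B_j)-f(X)-f(B_j)\le2\tau .$$

On subsets of $X$, the function $-f$ is nonnegative and submodular, hence subadditive. Moreover, every arc between $X\setminus Y$ and $Y\setminus X$ joins $X\setminus B_j$ and $B_j\setminus X$ for some $j<r$. Summing over $j$, we obtain

$$w(X\setminus Y,\,Y\setminus X)-f(X\cap Y)\le2(r-1)\tau .$$

Let $T\subseteq X\cup Y$ and $X':=(X\cap Y)\cup(T\setminus Y)$. Then $X'\subseteq X$, so $f(X')\le0$. Supermodularity, followed by (3) for $X'$ and $Y$, gives

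$$\begin{aligned}f(T)-f(T\cap Y)&\le f(T\cup Y)-f(Y)\\&=f(X')-f(X\cap Y)+w(T\setminus Y,\,Y\setminus X)\le2(r-1)\tau .\end{aligned}$$

Thus $\gamma(X\cup Y)\le\gamma(Y)+2(r-1)\tau\le r(r-1)\tau$. ∎

**Theorem 13.** *A family of positive sets separated by $\beta\ge1$ INCs has at most*

$$\Lambda^{\lfloor\log\beta\rfloor+1}\quad\text{members, where}\quad\Lambda:=n\,(2n\beta)^{\lceil3\log n\rceil}.$$

*Proof.* Call $C\in\mathcal C$ *active* for $\mathcal S$ if it is disjoint from $\bigcap\mathcal S$. A separated family with at least two members has an active cover, namely one that separates two of them.

We claim that a separated family $\mathcal S$ with $|\mathcal S|>\Lambda$ has a subfamily of size at least $|\mathcal S|/\Lambda$ with at most half as many active covers. The theorem follows: applying the claim $\lfloor\log\beta\rfloor+1$ times to a larger family would leave at least two sets and no active cover.

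Call a node set *light* if it is disjoint from more than half of the covers active for $\mathcal S$. Any two light sets $B,B'$ avoid a common cover, so $\gamma(B\cup B')=0$. Covers active for a subfamily are also active for $\mathcal S$. It therefore suffices to find a subfamily of the required size whose intersection is not light. Define

$$\tau(v):=\min\{-f(B)\mid B\text{ is light},\ v\in B\}\in[0,\infty].$$

In each $S\in\mathcal S$, choose a node maximizing $\tau$. Some node $z$ is chosen by a subfamily $\mathcal S'$ of size at least $|\mathcal S|/n$. If $\tau(z)=\infty$, then $\bigcap\mathcal S'$ is not light, and we are done.

Otherwise, every node of $\bigcup\mathcal S'$ lies in a light set of value at least $-\tau(z)$. By Lemma 12, $\gamma(\bigcup\mathcal S')\le n^2\tau(z)$. Apply Lemma 11 exactly $\lceil3\log n\rceil$ times. This is possible because all families that arise have size at least $|\mathcal S|/\Lambda>1$. We obtain $\mathcal S''$ with

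$$|\mathcal S''|\ge|\mathcal S|/\Lambda,\qquad \gamma\Big(\bigcup\mathcal S''\Big)\le\tau(z)/n .$$

The set $Y:=\bigcap\mathcal S''$ contains $z$, so it is the intersection of at most $n$ members of $\mathcal S''$. Intersect these one at a time. The first is positive. For a current intersection $X$ and the next member $S$,

$$f(X\cap S)\ge f(X)+f(S)-f(X\cup S)\ge f(X)-\tau(z)/n .$$

Hence $f(Y)>-\tau(z)$. By the definition of $\tau(z)$, the set $Y$ is not light. ∎

### 4.2 Enumerating Minimal Node Covers

Theorem 13 allows us to use the joint generation scheme of [1, 6]. We need the following result of Fredman and Khachiyan [4]. Given a set family on $n$ elements and some of its minimal transversals, with $M$ sets in total, one can find another minimal transversal or decide that none exists in time $n^{O(1)}M^{O(\log M)}$.

We also permit mandatory equations: only nodes from a given set $P\subseteq V$ may be used in a cover.

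**Theorem 14.** *For every infeasible network and every $P\subseteq V$, the minimal INCs contained in $P$ can be listed incrementally in time $2^{O(\log^6N)}$, independently of the magnitude of $b$, $\ell$ and $u$.*

*Proof.* Testing whether a set is an INC is a feasible flow problem. We can therefore test $P$ and, if it is an INC, shrink it greedily to a first minimal one.

Let $\mathcal C\ne\emptyset$ be the current list. Generate the minimal transversals $R\subseteq P$ of $\mathcal C$ one at a time. If $P\setminus R$ is an INC, shrink it to a minimal INC and return this set. It is new, because $R$ meets every member of $\mathcal C$.

If a minimal INC $C^*\subseteq P$ is missing, some $R$ succeeds. Indeed, $P\setminus C^*$ meets every member of $\mathcal C$. It thus contains a minimal transversal $R$, and $P\setminus R\supseteq C^*$.

It remains to count the failures. If $P\setminus R$ is not an INC, there is a GH-set $S_R$ with $S_R\cap P\subseteq R$. This set meets every member of $\mathcal C$, so $S_R\cap P=R$ by the minimality of $R$. For distinct failing $R,R'$, choose $v\in R\setminus R'$. Minimality gives $C\in\mathcal C$ with $C\cap R=\{v\}$. Then $C\cap S_R=\{v\}$ and $v\notin S_{R'}$.

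The sets $S_R$ of each form are therefore separated by $\mathcal C$. By Theorem 13, there are $2^{O(\log^3N)}$ failures. The bound of [4] gives the claimed running time. ∎

**Remark 15.** With mandatory equations, a polynomial bound in Theorem 14 would give one for listing the minimal transversals of an arbitrary hypergraph on $P$. To see this, give the nodes of $P$ supply $0$. For each hyperedge, add a node of supply $1$ and arcs with bounds $[0,1]$ from it to the members of the hyperedge. The INCs contained in $P$ are exactly the transversals.

**Remark 16.** Theorem 13 has no analogue for covers by arc bounds. Join a node of supply $1$ to a node of demand $1$ by $k$ internally disjoint directed paths of length two, with all bounds zero. There are $k$ minimal arc covers, one for each path. They have $2^k$ minimal transversals, each of which is the set of bounds of a bond IIS.

## 5 Outlook

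Under ETH, listing all IISs of a connected balanced network takes time $N^{\Theta(\log N)}$. The lower bound uses dense networks with many sources and sinks. It would be useful to know whether output-polynomial time is possible for planar balanced networks, or for balanced networks with zero lower bounds and a single sink.

Two questions on covers remain open. The reduction in Remark 15 needs mandatory equations, so minimal node covers might be enumerable in output-polynomial time when $P=V$. For minimal arc covers, we have neither an output-sensitive algorithm nor a hardness result, and Remark 16 shows that the method of Sect. 4 does not extend to them.
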